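# Removing skip connections from a ReLU network can nearly square its size: an un-rectifying analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with $N$ neurons on a directed acyclic graph (DAG) can be rewritten as a series-connected network, without skip connections, with $O(N^2)$ neurons. It has been unclear whether a polynomial loss is necessary. The series-connected network is free to choose its depth and widths, and it can pack many numbers into the digits of one neuron. In this paper, we use the un-rectifying method to show that the worst-case size is $N^2/\log N$, up to a factor $O(\log\log N)$. The lower bound holds for an explicit scalar network with $O(N)$ bounded weights, and for approximation with constant error under the uniform distribution. We also construct a DAG network with a single input that requires $\Omega(N^{3/2}/\log N)$ series-connected neurons for any uniform error below $1/2$. This second bound persists when residual blocks and direct links from the input and to the output are allowed. Neither bound restricts the depth, widths, or weights of the competing network.

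## 1 Introduction

Skip connections appear in many successful deep neural networks (DNNs), including ResNet [1] and DenseNet [2]. They are usually explained as an aid to training. They do not enlarge the class of representable functions, because a skipped value can be relayed through the intermediate layers. Relaying, however, can turn $N$ neurons into order $N^2$ neurons. This paper asks whether a better conversion exists.

The question also separates two models that are both in common use. Some theoretical results count the neurons of an arbitrary DAG [3, 4], while others count those of a series-connected network
$$M_{L+1}\circ\rho\circ M_L\circ\cdots\circ\rho\circ M_1 .$$
Depth separation theorems do not compare the two counts, since the series-connected network may be as deep as the DAG. Minimum-width theorems do not compare them either, since it may be as wide as it likes.

Our starting point is the analysis of DAG networks by Hwang and Tung [5]. They replace activation functions with data-dependent diagonal matrices, order the nodes by level, and follow the refinement of the input partition from one level to the next. They use this method to find properties that DAG networks share with series-connected networks. We use it to find where the two differ. In a series-connected network, every refinement after a layer is controlled by the values in that layer. The width of the layer therefore limits where the next boundaries can be placed. This leads to the following results.

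- There is a DAG network with $N$ neurons and $O(N)$ bounded weights whose approximation in $L^1$, with any fixed error below $1/4$, requires $\Omega(N^2/\log N)$ series-connected neurons (Theorem 5).
- In every input dimension $n$, uniform approximation can require $\Omega\big(N(\sqrt N+\min\{n,N\})/\log N\big)$ neurons (Theorem 8). A polynomial loss thus occurs even with one input and one output, and short skip connections do not prevent it (Corollary 9).
- Every DAG network has an exact series-connected representation with $O(N^2\log\log N/\log N)$ neurons (Theorem 11).

The exponent $2$ of the relay construction is therefore optimal, although a nearly logarithmic factor can always be saved on its worst case.

Section 2 reviews related works. Section 3 defines the networks and the modules from which our examples are built. Section 4 establishes the bounds, and Section 5 concludes. Two longer proofs are given in the appendices.

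**Notation:**
Bold lower-case letters are vectors and bold upper-case letters are matrices. We write $\rho(t)=\max\{t,0\}$ and apply it to vectors entry by entry. Logarithms are to base $2$. The letters $c$ and $C$ in the statements of results denote positive absolute constants.

## 2 Related works

We review earlier comparisons of architectures and the sources of our techniques.

Skip connections have mostly been studied at a fixed width or depth. Lin and Jegelka [6] showed that residual networks are universal at a width at which plain networks are not. Ren and Lim [7] obtained topological distinctions when the width equals the input dimension. Mijoski and Karbevski [8] asked when a skip connection can be absorbed without a change of width. Fan et al. [9] showed that links within a layer reduce the width needed at a given depth. Gribonval et al. [10] showed that certain skip connections leave approximation spaces unchanged, in a model that already counts the relaying units. To our knowledge, no superlinear lower bound was known against series-connected ReLU networks of unrestricted shape.

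The trade-off between depth and width has been studied extensively. We use the sawtooth functions and the count of linear pieces of Telgarsky [11]. That a narrow layer forces directions of constancy is familiar from minimum-width results [12]. In the other direction, Vardi, Yehudai, and Shamir [13] showed that a narrow network can approximate a wide one by storing a whole layer in the digits of one number. A lower bound must account for this possibility.

Related questions arise in complexity theory. Harper [14] proved an $n\log n$ lower bound for synchronous Boolean circuits. The sum of the layer widths is an analogue of cumulative memory, which has been studied for pebbling and random-oracle computations [15] and for branching programs [16]. We borrow from that literature the device of charging a block of steps to its moment of least memory. Its theorems concern discrete memory and do not apply to neurons that hold real numbers.

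The un-rectifying method was introduced by Hwang and Heinecke [17] and extended to DAGs in [5]. It rests on the identity
$$\rho(\mathbf z)=\mathbf D_{\mathbf z}\mathbf z,$$
where $\mathbf D_{\mathbf z}$ is diagonal with $i$-th entry $1$ if $z_i>0$ and $0$ otherwise. Once these matrices are fixed, every neuron is an affine function. We count the possible matrices layer by layer, as is done in bounds on the VC dimension [4, 18]. In our count, the weights are fixed and the variables are the values held in one hidden layer.

## 3 DAG networks and series-connected representations

### 3.1 Networks and their sizes

A *DAG network* on $\mathbb R^n$ with $N$ neurons computes $h_j=\rho(z_j)$ for $j=1,\dots,N$, where $z_j$ is an affine function of $\mathbf x,h_1,\dots,h_{j-1}$. Its output is a real affine function of $\mathbf x,h_1,\dots,h_N$. Its arcs are the non-zero linear coefficients of these functions.

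A *series-connected network* $g$ computes
$$\mathbf h_0=\mathbf x,\qquad \mathbf h_l=\rho(M_l\mathbf h_{l-1})\in\mathbb R^{w_l}\quad(1\le l\le L),\qquad g(\mathbf x)=M_{L+1}\mathbf h_L\in\mathbb R,$$
where the $M_l$ are arbitrary real affine maps and $w_l\ge1$. Its *size* is $m=w_1+\dots+w_L$. In particular, $L\le m$.

**Definition 1.** Let $\sigma_n(N)$ be the least $m$ such that every DAG network on $\mathbb R^n$ with at most $N$ neurons computes the same function as a series-connected network of size at most $m$.

A neuron without a non-zero incoming weight is constant and can be absorbed into the next biases. Lower bounds on size are therefore also lower bounds on the number of non-zero weights. They extend, up to a constant factor, to any fixed point-wise continuous piecewise linear activation function, because such a function is a constant plus a finite linear combination of ReLUs of affine functions.

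### 3.2 Un-rectifying matrices and partitions

Let $\mathbf D_l(\mathbf x)$ be the un-rectifying matrix of layer $l$ at input $\mathbf x$. Let $\mathbb P_l$ be the partition of $\mathbb R^n$ into the *regions* on which $(\mathbf D_1,\dots,\mathbf D_l)$ takes a given value. We set $\mathbb P_0=\{\mathbb R^n\}$, and $\mathbb P_l=\mathbb P_L$ for $l>L$. The following lemma combines the refinement property of [5, 17] with the count of [11].

**Lemma 2.** *Let $g$ be series-connected of size $m$.*

*(i) For $l\le L$, every region of $\mathbb P_l$ is convex, and on it $\mathbf h_l=\mathbf D_lM_l\cdots\mathbf D_1M_1\mathbf x$ is affine.*

*(ii) Let $\gamma$ be an affine map from an interval $I$ into one region of $\mathbb P_l$. Then the preimages of the regions of $\mathbb P_{l+d}$ divide $I$ into at most $(m+1)^d$ intervals.*

*Proof.* Suppose that $\mathbf h_l$ is affine on a convex region. Then $M_{l+1}\mathbf h_l$ is affine there as well. Fixing $\mathbf D_{l+1}$ intersects the region with open or closed half-spaces, which proves (i) by induction. Along a segment in the region, each diagonal entry of $\mathbf D_{l+1}$ is monotone. The segment is therefore divided into at most $w_{l+1}+1$ intervals. Repeating this $d$ times gives (ii). ∎

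We also use the following form of Warren's bound.

**Lemma 3** ([18, Theorem 8.3]; see also [4]). *Let $q_1,\dots,q_p$ be real polynomials of degree at most $\Delta$ in $D$ variables, where $\Delta\ge1$ and $p\ge D$. The vector of indicators $(\mathbf 1[q_i>0])_{i\le p}$ takes at most $2(2e\Delta p/D)^D$ values on $\mathbb R^D$.*

### 3.3 Useful modules

Our examples are assembled from four modules.

1\) *Sawtooth module.* Let $T(t)=2\rho(t)-4\rho(t-\tfrac12)$ on $[0,1]$. Its $k$-fold composition $T^k$ uses $2k$ neurons and has period $2^{1-k}$. It maps every dyadic interval of length $2^{-k}$ affinely onto $[0,1]$. For every real $b$, the mean of $|T^k-b|$ over a period is therefore
$$\int_0^1|t-b|\,dt\ge\tfrac14. \tag{1}$$

2\) *Fusion module.* For $y,x_1,\dots,x_n\in[0,1]$, let
$$\kappa_i=\frac{i-1+x_i}{n},\qquad A(y,x_1,\dots,x_n)=\frac1n\sum_{i=1}^n\rho(y-\kappa_i).$$
This module uses $n$ neurons and takes values in $[0,1]$. Note that $\kappa_1\le\dots\le\kappa_n$.

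3\) *Decoding module.* Let
$$\beta(t)=\rho(3t-1)-\rho(3t-2),\qquad \vartheta(t)=\rho(3t)-2\beta(t).$$
Together these use three neurons, and both map $[0,1]$ into itself. We have $(\beta,\vartheta)=(0,3t)$ on $[0,\frac13]$ and $(\beta,\vartheta)=(1,3t-2)$ on $[\frac23,1]$. Hence, for every string of $p$ bits, there is a closed interval on which
$$\beta(t),\ \beta(\vartheta(t)),\ \dots,\ \beta(\vartheta^{p-1}(t))$$
equal those bits, and which $\vartheta^p$ maps affinely onto $[0,1]$.

4\) *Branching module.* Fix an integer $r\ge2$ and let $K=2^r$. For $t\in[0,1]$ and $a\in[0,K-1]$, let
$$\varphi_a(t)=\rho(1-2t)+\rho(2Kt-K-a)-\rho(2Kt-K-a-1).$$
This module has three neurons and two inputs, $t$ and $a$. The function $\varphi_a$ maps $[0,1]$ onto $[0,1]$, and $\varphi_a(0)=\varphi_a(1)=1$. It maps each of the disjoint intervals
$$\Big(0,\frac12\Big)\qquad\text{and}\qquad R_a=\Big(\frac{K+a}{2K},\frac{K+a+1}{2K}\Big)$$
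affinely onto $(0,1)$. The inverse of the first branch is $\psi(t)=(1-t)/2$, whatever the value of $a$. The second branch is short, and $a$ determines its location.

## 4 Cost of removing skip connections

### 4.1 A nearly quadratic lower bound via coarse partitions

We place a fusion module between two sawtooth modules:
$$f_n(x_0,x_1,\dots,x_n)=T^{4n}\Big(A\big(T^{3n}(x_0),x_1,\dots,x_n\big)\Big),\qquad \mathbf x\in[0,1]^{n+1}. \tag{2}$$
This DAG network has $15n$ neurons and $O(n)$ arcs. All of its weights and biases lie in $[-4,4]$.

In the early layers of a series-connected network, the partition is much coarser than the oscillations of $f_n$. If one of these layers is narrow, its un-rectified map has a large kernel. The network is then constant in many directions in which $f_n$ oscillates.

**Lemma 4.** *There is a sequence $\epsilon_n\to0$ with the following property. Let $g$ be series-connected of size $m$, and put $w_l=1$ for $l>L$. If $l\ge1$ and $(m+1)^l\le2^n$, then*
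$$\int_{[0,1]^{n+1}}|f_n-g|\ \ge\ \frac14-\frac{w_l}{n}-\epsilon_n .$$

*Proof.* The proof is in Appendix A. ∎

**Theorem 5.** *Let $0<\epsilon\le\frac14$, and let $n$ be sufficiently large in terms of $\epsilon$. Every series-connected network $g$ with $\int_{[0,1]^{n+1}}|f_n-g|\le\frac14-\epsilon$ has size*
$$m\ \ge\ \frac{\epsilon\,n^2}{6\log n}.$$

*Proof.* We may assume that $m+1\le n^2$. Lemma 4 then applies to every $l\le n/(2\log n)$ and gives
$$w_l\ge(\epsilon-\epsilon_n)n\ge\epsilon n/2>1 .$$
Each such $l$ is therefore at most $L$ and indexes a hidden layer with at least $\epsilon n/2$ neurons. There are at least $n/(3\log n)$ such layers. ∎

### 4.2 A lower bound in every dimension via counting un-rectifying matrices

In (2), the values that must be relayed are the inputs. A network with one input can relay that input cheaply and recompute anything else from it, so the preceding argument gives nothing in that case. We now show that internally computed values are expensive both to keep and to recover.

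For $\mathbf a=(a_1,\dots,a_r)\in\{0,\dots,K-1\}^r$, extend the sequence periodically by $a_{s+r}=a_s$. Define
$$\Phi^{\mathbf a}_s=\varphi_{a_s}\circ\cdots\circ\varphi_{a_1},\qquad \Phi^{\mathbf a}_0=\mathrm{id}.$$
For one fixed $\mathbf a$, this is a series-connected network of width three. The difficulty is to compute it for all $\mathbf a$ with a single network.

Taking the first branch $j-1$ times and then the second branch, with parameter $b$, corresponds to the open interval
$$J_{j,b}=\psi^{j-1}(R_b),\qquad b\in\{0,\dots,K-1\}.$$
For fixed $j$, these $K$ intervals are disjoint and have $K+1$ endpoints in total.

Fix a series-connected network of size $m$, a layer $1\le l\le L$, and an integer $d\ge1$. Write $w=w_l$ and $k=4w$. Layers $l+1,\dots,\min\{l+d,L\}$ form a network on $\mathbb R^w$. Let $\mathbb Q$ be the partition of $\mathbb R^w$ given by their un-rectifying matrices.

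We call a tuple $(b_1,\dots,b_k)\in\{0,\dots,K-1\}^k$ *resolvable at layer $l$* if there are $\mathbf u,\mathbf v\in\mathbb R^w$ such that each of the $k$ segments
$$\{\mathbf u+t\mathbf v:t\in J_{j,b_j}\},\qquad j=1,\dots,k,$$
meets more than one region of $\mathbb Q$. In other words, a single line in layer $l$ leads the next $d$ layers to place a boundary in all $k$ intervals. The line has only $2w$ parameters, and this makes resolvable tuples rare.

**Lemma 6.** *If $(22m)^{10d}\le K$, then at most a fraction $1/K$ of the tuples are resolvable at layer $l$.*

*Proof.* The proof is in Appendix B. ∎

**Lemma 7.** *Let $r$ be sufficiently large and let $2r\le S\le r^2$. Let $g$ be a series-connected network on $\mathbb R^n$ of size $m$. Suppose that for every $\mathbf a\in\{0,\dots,K-1\}^r$ there is an affine map $\gamma_{\mathbf a}:[0,1]\to\mathbb R^n$ with*
$$|g(\gamma_{\mathbf a}(t))-\Phi^{\mathbf a}_S(t)|<\tfrac12\qquad\text{for all }t\in[0,1]. \tag{3}$$
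*Then $m\ge Sr/(1000\log r)$.*

*Proof.* We may assume that $m\le r^3$. Let
$$\lambda=\Big\lfloor\frac{r}{80\log r}\Big\rfloor,\qquad d=2\lambda .$$
For large $r$, we have $\lambda\ge1$. Moreover, both $(22m)^{10d}$ and $(m+1)^d$ are at most $r^{80\lambda}\le K$.

*Step 1: choice of $\mathbf a$.* Draw $\mathbf a$ uniformly. If $4w_l\le r$, then the tuple $(a_{s+1},\dots,a_{s+4w_l})$ is uniformly distributed for each $s$. There are at most $m$ layers and $r$ residues of $s$. By Lemma 6, the probability that any of these tuples is resolvable at its layer is at most $mr/K\le r^4/2^r<1$. Fix $\mathbf a$ for which none is resolvable, and write $\Phi_s=\Phi_s^{\mathbf a}$ and $\gamma=\gamma_{\mathbf a}$.

An *$s$-interval* is an open subinterval of $(0,1)$ that $\Phi_s$ maps affinely onto $(0,1)$. Each $s$-interval contains two disjoint $(s+1)$-intervals. Call $(s,l)$ *attainable* if there is an $s$-interval $I$ such that $\gamma(I)$ lies in one region of $\mathbb P_l$. The pair $(0,0)$ is attainable. Attainability is preserved when $s$ increases or $l$ decreases.

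*Step 2: passing arbitrary layers.* We claim that
$$(s,l)\text{ attainable}\ \Longrightarrow\ (s+r,\,l+d)\text{ attainable}. \tag{4}$$
Let $I$ witness $(s,l)$. It contains $K$ disjoint $(s+r)$-intervals. By Lemma 2(ii), the division of $I$ induced by $\mathbb P_{l+d}$ has at most $K-1$ dividing points. One of the $K$ intervals contains none of these points, which proves (4).

*Step 3: using the width.* For $1\le l\le L$, we claim that
$$(s,l)\text{ attainable}\ \Longrightarrow\ (s+4w_l,\,l+d)\text{ attainable}. \tag{5}$$
If $4w_l>r$, this follows from (4). Otherwise, let $I$ witness $(s,l)$. By Lemma 2(i), there are $\mathbf u,\mathbf v$ with
$$\mathbf h_l(\gamma(t))=\mathbf u+\Phi_s(t)\mathbf v\qquad(t\in I).$$
By Step 1, there is $j\le4w_l$ such that $\{\mathbf u+t\mathbf v:t\in J_{j,a_{s+j}}\}$ lies in one region of $\mathbb Q$. Let
$$I'=I\cap\Phi_s^{-1}(J_{j,a_{s+j}}).$$
Then $\gamma(I')$ lies in one region of $\mathbb P_{l+d}$. The composition $\varphi_{a_{s+j-1}}\circ\cdots\circ\varphi_{a_{s+1}}$ maps $J_{j,a_{s+j}}$ affinely onto $R_{a_{s+j}}$, which $\varphi_{a_{s+j}}$ maps affinely onto $(0,1)$. Thus $I'$ is an $(s+j)$-interval, and (5) follows.

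*Step 4: summation.* Let $E=\lfloor L/\lambda\rfloor$. For $1\le i\le E$, let $l_i$ be a narrowest layer among $(i-1)\lambda+1,\dots,i\lambda$. Then
$$\sum_{i=1}^E w_{l_i}\le m/\lambda .$$
Consecutive members of the sequence $0,l_1,\dots,l_E,L$ differ by at most $d$. Apply (4) at layer $0$, and then apply (5) at $l_1,\dots,l_E$. This shows that $(s^*,L)$ is attainable for some $s^*\le r+4m/\lambda$.

Let $I$ witness $(s^*,L)$. Then $g\circ\gamma$ is affine on the closure of $I$. Suppose that $s^*<S$. Then $\Phi_S$ equals $1$ at both endpoints of $I$ and equals $0$ at some point between them. By (3), $g\circ\gamma$ exceeds $1/2$ at the endpoints and is below $1/2$ at that point. This is impossible for an affine function. Hence $S\le r+4m/\lambda$, and
$$m\ge\frac{\lambda(S-r)}4\ge\frac{\lambda S}8\ge\frac{Sr}{1000\log r}.\qquad∎$$

**Theorem 8.** *For all sufficiently large $N$ and all $n\ge1$, there is a DAG network $f:[0,1]^n\to[0,1]$ with at most $N$ neurons, $O(N)$ arcs, and integer weights that has the following property. Every series-connected network $g$ with $|f-g|<\frac12$ on $[0,1]^n$ has size at least*
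$$c\,\frac{N\big(\sqrt N+\min\{n,N\}\big)}{\log N}.$$
*For $n=1$, the weights of $f$ have $O(\sqrt N)$ bits.*

*Proof.* First suppose that $n\le\sqrt N+1$. Let $r=\lfloor\sqrt{N/7}\rfloor$ and $S=r^2$. Apply $r^2$ decoding modules in series to $x_1$, and divide their $\beta$-outputs into $r$ groups of $r$. For each group, use one neuron to form the weighted sum with weights $1,2,\dots,2^{r-1}$. This gives $\mathbf a(x_1)\in[0,K-1]^r$. Define
$$f(\mathbf x)=\Phi_S^{\mathbf a(x_1)}\big(\vartheta^{r^2}(x_1)\big),$$
where the same composition formula is used for non-integer parameters. Each branching module reads its parameter through skip connections from one of the $r$ summing neurons.

The network has $6r^2+r\le N$ neurons and $O(r^2)$ arcs. Its weights and biases are integers of magnitude $O(2^r)$. For each integer vector $\mathbf a$, the decoding modules provide an interval on which $\mathbf a(x_1)=\mathbf a$ and which $\vartheta^{r^2}$ maps affinely onto $[0,1]$. The inverse of this map, with the other inputs set to zero, is a map $\gamma_{\mathbf a}$ satisfying (3). Lemma 7 gives $m=\Omega(N^{3/2}/\log N)$.

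Now suppose that $n>\sqrt N+1$. Let $S=\lfloor N/3\rfloor$ and $r=\min\{n-1,\lfloor S/2\rfloor\}$, so that $2r\le S\le r^2$. Define $f(\mathbf x)=\Phi^{\mathbf a}_S(x_1)$ with $a_i=(K-1)x_{i+1}$ for $i\le r$. This network has $3S$ neurons. Lines parallel to the first axis satisfy (3), and Lemma 7 gives $m=\Omega(N\min\{n,N\}/\log N)$. ∎

The error threshold cannot be raised, because the constant $1/2$ has uniform error $1/2$. The next result shows that the saving for $n=1$ comes from long connections between hidden neurons.

**Corollary 9.** *Let $f$ be the function of Theorem 8 for $n=1$. Consider a layered ReLU network in which every arc between hidden neurons advances by at most $p\ge1$ layers. The input may feed every layer, and the output may read every layer. If this network approximates $f$ with uniform error below $\frac12$, then it has at least $cN^{3/2}/(p\log N)$ neurons.*

*Proof.* Suppose that it has $m$ neurons. Relay each hidden value through up to $p-1$ further layers using $\rho(h)=h$. Relay $x\in[0,1]$ with one neuron per layer. Accumulate the output with two neurons per layer using $t=\rho(t)-\rho(-t)$. The result is series-connected of size at most $(p+3)m$, and Theorem 8 applies. ∎

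The case $p=2$ includes every composition of residual modules $\mathbf h\mapsto\rho(\mathbf h+M_2\rho M_1\mathbf h)$.

### 4.3 An upper bound via un-rectifying blocks of neurons

A layer that relays $N$ values has room to process all the un-rectifying matrices of about $\frac12\log N$ neurons at once. The following lemma combines the resulting affine maps exactly. It is a quantitative relative of the representation by maxima of few affine functions in [19]. The use of a generic direction follows Lawrence's decomposition of polytopes [20].

**Lemma 10.** *Let $k\ge2$, and let $\mathbf W\in\mathbb R^{k\times k}$ be strictly lower triangular. Let $G(\mathbf b)$ be the solution $\mathbf h$ of $\mathbf h=\rho(\mathbf b+\mathbf W\mathbf h)$. Then $G:\mathbb R^k\to\mathbb R^k$ is computed by a series-connected network with $k$ outputs and $O(\log k)$ layers of width $O(k2^k)$.*

*Proof.* For $\alpha\in\{0,1\}^k$, let
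$$\mathbf D_\alpha=\operatorname{diag}(\alpha),\qquad \mathbf Z_\alpha=(\mathbf I-\mathbf W\mathbf D_\alpha)^{-1},\qquad \mathbf G_\alpha=\mathbf D_\alpha\mathbf Z_\alpha .$$
Let $P_\alpha$ be the set of $\mathbf b$ satisfying the $k$ conditions
$$(\mathbf Z_\alpha\mathbf b)_j>0\ \text{ if }\alpha_j=1,\qquad(\mathbf Z_\alpha\mathbf b)_j\le0\ \text{ if }\alpha_j=0 .$$
Induction on $j$ shows that $P_\alpha$ is exactly the set on which the un-rectifying matrix is $\mathbf D_\alpha$. These sets partition $\mathbb R^k$, and $G(\mathbf b)=\mathbf G_\alpha\mathbf b$ on $P_\alpha$.

No row of any $\mathbf Z_\alpha$ is zero. We can therefore choose $\mathbf v$ with $(\mathbf Z_\alpha\mathbf v)_j\ne0$ for all $\alpha$ and $j$. Let $\mathbf v\in P_{\alpha^*}$. For every $\mathbf b$, the point $\mathbf b+t\mathbf v$ lies in $P_{\alpha^*}$ when $t$ is large.

Along this line, condition $j$ of $P_\alpha$ compares $t$ with the linear function
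$$t_{\alpha,j}(\mathbf b)=-(\mathbf Z_\alpha\mathbf b)_j/(\mathbf Z_\alpha\mathbf v)_j .$$
It is a lower bound on $t$ if $\mathbf v$ satisfies the condition, and an upper bound otherwise. Let $U_\alpha$ index the upper bounds. For $\alpha\ne\alpha^*$, the set $U_\alpha$ is non-empty, and $\{t\ge0:\mathbf b+t\mathbf v\in P_\alpha\}$ has length
$$\mu_\alpha(\mathbf b)=\rho\Big(\min_{j\in U_\alpha}t_{\alpha,j}(\mathbf b)-\max\big(\{0\}\cup\{t_{\alpha,j}(\mathbf b):j\notin U_\alpha\}\big)\Big).$$

The function $t\mapsto G(\mathbf b+t\mathbf v)-\mathbf G_{\alpha^*}(\mathbf b+t\mathbf v)$ is continuous and piecewise linear, and it vanishes for large $t$. Integrating its derivative over $t\ge0$ gives
$$G(\mathbf b)=\mathbf G_{\alpha^*}\mathbf b-\sum_{\alpha\ne\alpha^*}\mu_\alpha(\mathbf b)\,(\mathbf G_\alpha-\mathbf G_{\alpha^*})\mathbf v .$$
Since $\max\{p,q\}=\rho(p-q)+\rho(q)-\rho(-q)$, binary trees compute each $\mu_\alpha$ in $O(\log k)$ layers of width $O(k)$. We run these networks in parallel and relay $\mathbf b$ alongside them. ∎

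**Theorem 11.** *For all sufficiently large $N$ and all $n\ge1$,*
$$c\,\frac{N\big(\sqrt N+\min\{n,N\}\big)}{\log N}\ \le\ \sigma_n(N)\ \le\ C\,\frac{N^2\log\log N}{\log N}.$$

*Proof.* The lower bound follows from Theorem 8. For the upper bound, let $k=\lfloor\frac12\log N\rfloor$. Divide the neurons into $\lceil N/k\rceil$ consecutive blocks of $k$, padding the last block with unused neurons.

Maintain one partial sum for each pre-activation and one for the output. Initially, each sum is the contribution of the input and the bias. When a block is reached, its $k$ partial sums form the vector $\mathbf b$ of Lemma 10. Compute the neurons of the block with that lemma, while relaying every partial sum with two neurons. Then add the contributions of the block to the partial sums. This last step is affine and merges into the next layer.

Each layer has width $O(N+k2^k)=O(N)$, and there are $O((N/k)\log k)$ layers. ∎

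## 5 Conclusions

We used un-rectifying matrices and partition refinement to compare DAG networks with series-connected networks of unrestricted shape. In the worst case, removing the skip connections from $N$ neurons requires $N^2/\log N$ neurons, up to a factor $O(\log\log N)$. A polynomial loss remains for functions of one variable, even when residual blocks are available. The examples have $O(N)$ arcs, so the same separations hold for the number of non-zero weights.

Three questions remain open. First, in fixed input dimension we have placed the exponent only between $3/2$ and $2$. Second, our one-dimensional example uses large weights and the uniform norm, and we do not know whether a polynomial gap holds there with bounded weights and $L^1$ error. Third, the factor $\log\log N$ comes only from the trees of maxima in Lemma 10. Maxima are now known to have exact representations with two hidden layers [21, 22]. A constant-depth representation of the maximum of $k$ numbers with $2^{O(k)}$ neurons would remove this factor.

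## References

[1] K. He, X. Zhang, S. Ren, and J. Sun, "Deep residual learning for image recognition," in *CVPR*, 2016.

[2] G. Huang, Z. Liu, L. van der Maaten, and K. Q. Weinberger, "Densely connected convolutional networks," in *CVPR*, 2017.

[3] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[4] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *Journal of Machine Learning Research*, vol. 20, 2019.

[5] W.-L. Hwang and S.-S. Tung, "Analysis of function approximation and stability of general DNNs in directed acyclic graphs using un-rectifying analysis," arXiv:2206.05997, 2022.

[6] H. Lin and S. Jegelka, "ResNet with one-neuron hidden layers is a universal approximator," in *NeurIPS*, 2018.

[7] J. Ren and L.-H. Lim, "Low-dimensional topology of deep neural networks," arXiv:2606.31856, 2026.

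[8] A. Mijoski and M. Karbevski, "Can an MLP absorb its own skip connection exactly?" arXiv:2604.23705, 2026.

[9] F.-L. Fan, Z.-Y. Li, H. Xiong, and T. Zeng, "Rethink depth separation with intra-layer links," arXiv preprint, 2023.

[10] R. Gribonval, G. Kutyniok, M. Nielsen, and F. Voigtlaender, "Approximation spaces of deep neural networks," *Constructive Approximation*, vol. 55, 2022.

[11] M. Telgarsky, "Benefits of depth in neural networks," in *COLT*, 2016.

[12] B. Hanin and M. Sellke, "Approximating continuous functions by ReLU nets of minimal width," arXiv:1710.11278, 2017.

[13] G. Vardi, G. Yehudai, and O. Shamir, "Width is less important than depth in ReLU neural networks," in *COLT*, 2022.

[14] L. H. Harper, "An $n\log n$ lower bound on synchronous combinational complexity," *Proceedings of the American Mathematical Society*, vol. 64, 1977.

[15] J. Alwen and V. Serbinenko, "High parallel complexity graphs and memory-hard functions," in *STOC*, 2015.

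[16] P. Beame and N. Kornerup, "Cumulative memory lower bounds for randomized and quantum computation," in *ICALP*, 2023.

[17] W.-L. Hwang and A. Heinecke, "Un-rectifying non-linear networks for signal representation," *IEEE Transactions on Signal Processing*, vol. 68, 2020.

[18] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[19] S. Wang and X. Sun, "Generalization of hinging hyperplanes," *IEEE Transactions on Information Theory*, vol. 51, 2005.

[20] J. Lawrence, "Polytope volume computation," *Mathematics of Computation*, vol. 57, 1991.

[21] F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff, "Two ReLU layers is all you need," arXiv:2610.28587, 2026.

[22] J. P. Zimmermann, "Two hidden layer suffice: the caterpillar net," arXiv:2610.26795, 2026.

## Appendix A: Proof of Lemma 4

Write $w=w_l$. Let $\mathbf h=\mathbf h_l$ if $l\le L$, and $\mathbf h=g$ otherwise. In both cases, $\mathbf h$ takes values in $\mathbb R^w$, is affine on each region of $\mathbb P_l$, and determines $g$. Set
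$$\delta=2^{-3n},\qquad \eta=n^2\,2^{1-4n},\qquad y=T^{3n}(x_0),\qquad j(\mathbf x)=\#\{i:\kappa_i<y\}.$$
Divide $[0,1]^{n+1}$ into closed cubes of side $\delta$. On each cube, $y$ is uniformly distributed on $[0,1]$.

*Step 1: most cubes lie in one region.* Call a cube *split* if it is not contained in one region of $\mathbb P_l$. Regions are convex. A split cube with lowest vertex $\mathbf p$ therefore has a vertex $\mathbf p+\delta\mathbf e$ in a different region from $\mathbf p$, for some non-zero $\mathbf e\in\{0,1\}^{n+1}$.

Fix $\mathbf e$. Each line in direction $\mathbf e$ through a lowest vertex contains a lowest vertex with a zero coordinate. There are thus at most $(n+1)\delta^{-n}$ such lines. By Lemma 2(ii), the region changes fewer than $(m+1)^l\le2^n$ times along each of them. Summing over $\mathbf e$, the split cubes have total volume at most
$$2^{n+1}\cdot(n+1)\delta^{-n}\cdot2^n\cdot\delta^{n+1}=2(n+1)2^{-n}. \tag{6}$$

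*Step 2: directions in which $g$ is constant.* Let $Q$ be a cube that is not split. Let $V\subseteq\mathbb R^n$ be the kernel of the linear part of $\mathbf h|_Q$ with respect to $(x_1,\dots,x_n)$. Then $\dim V\ge n-w$. Let $U$ be the image of $V$ under the invertible partial-sum map
$$\mathbf v\mapsto(v_1,\ v_1+v_2,\ \dots,\ v_1+\dots+v_n),$$
and let $\mathbf P$ be the orthogonal projection onto $U$. The numbers $1-P_{jj}$ are non-negative and sum to at most $w$. Hence $P_{jj}\ge\frac12$ for all but at most $2w$ indices $j\in\{1,\dots,n\}$. Call the indices with $P_{jj}\ge\frac12$ *free* for $Q$.

For a free index $j$, the vector $\mathbf s=\mathbf P\mathbf e_j/P_{jj}$ lies in $U$, where $\mathbf e_j$ is the $j$-th unit vector. It satisfies $s_j=1$ and $\|\mathbf s\|_2=P_{jj}^{-1/2}\le\sqrt2$. Put $s_0=0$ and $v_i=s_i-s_{i-1}$. Then
$$\mathbf v\in V,\qquad\|\mathbf v\|_\infty\le2,\qquad v_1+\dots+v_j=1. \tag{7}$$
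Let $\mathbf v_{Q,j}=(0,\mathbf v)\in\mathbb R^{n+1}$.

*Step 3: discarded points.* Besides the split cubes, discard the points of the following three kinds.

- Some coordinate $x_i$ with $i\ge1$ is within $2\eta$ of a multiple of $\delta$. These points have volume at most $4n\eta/\delta=8n^32^{-n}$.
- We have $|y-\kappa_i|\le2\eta$ for some $i$. Since $y$ is uniform and independent of the $\kappa_i$, these points have volume at most $4n\eta$.
- The index $j(\mathbf x)$ is zero or is not free for the cube containing $\mathbf x$. The equality $j(\mathbf x)=j$ forces $y\in[\frac{j-1}n,\frac{j+1}n]$. These points therefore have volume at most $(2w+1)\cdot2/n$.

Together with (6), this leaves volume at least $1-4w/n-4\epsilon_n$, where
$$4\epsilon_n=\frac2n+2(n+1)2^{-n}+8n^32^{-n}+4n\eta\ \longrightarrow\ 0 .$$

*Step 4: averaging.* For a cube $Q$ that is not split and a free index $j$, let $E_{Q,j}=\{\mathbf x\in Q:j(\mathbf x)=j\}$. Let $E'_{Q,j}$ be the part of this set that was not discarded. For $\mathbf x\in E'_{Q,j}$ and $t\in[0,1]$, put
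$$\mathbf x_t=\mathbf x+t\eta\,\mathbf v_{Q,j}.$$
By (7), each $x_i$ and each $\kappa_i$ moves by at most $2\eta$, while $y$ is unchanged. Step 3 then gives $\mathbf x_t\in E_{Q,j}$.

Along this segment, $\mathbf h$ is constant, and so is $g$. The output of the fusion module is $\frac1n\sum_{i\le j}(y-\kappa_i)$. By (7), it decreases by $t\eta/n^2=t\,2^{1-4n}$, so it passes through exactly one period of $T^{4n}$. By (1),
$$\int_0^1|f_n(\mathbf x_t)-g(\mathbf x_t)|\,dt\ge\frac14 .$$
For each $t$, the map $\mathbf x\mapsto\mathbf x_t$ translates $E'_{Q,j}$ into $E_{Q,j}$. Hence
$$\int_{E_{Q,j}}|f_n-g|\ \ge\ \int_0^1\!\!\int_{E'_{Q,j}}|f_n(\mathbf x_t)-g(\mathbf x_t)|\,d\mathbf x\,dt\ \ge\ \frac14\operatorname{vol}(E'_{Q,j}).$$
The sets $E_{Q,j}$ are disjoint up to null sets. Summing over $Q$ and $j$ proves the lemma. ∎

## Appendix B: Proof of Lemma 6

If $l=L$, then $\mathbb Q$ has one region and no tuple is resolvable. Assume that $l<L$. All neurons below belong to layers $l+1,\dots,\min\{l+d,L\}$, regarded as a network on $\mathbb R^w$.

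*Step 1: un-rectifying matrices at collinear points.* Let
$$\xi=(\mathbf u,\mathbf v,t_1,\dots,t_k)\in\mathbb R^{6w}.$$
The *record* of $\xi$ is the list of all un-rectifying matrices at the $k$ points $\mathbf u+t_j\mathbf v$. We count records one layer at a time.

Once the matrices of the preceding layers are fixed, each pre-activation at the $j$-th point is a fixed affine function of $\mathbf u+t_j\mathbf v$. It is therefore a polynomial of degree at most $2$ in $\xi$. One layer contributes at most $km$ such polynomials, and we pad the list to $6wm$. By Lemma 3, the matrices of this layer can be chosen in at most
$$2(4em)^{6w}\le(22m)^{6w}$$
ways. Thus, there are at most $(22m)^{6wd}$ records.

*Step 2: affine functions attached to a resolvable tuple.* Let $(b_1,\dots,b_k)$ be resolvable, with witnesses $\mathbf u,\mathbf v$. Let $t_j$ be the midpoint of $J_{j,b_j}$. On the $j$-th segment, take the first layer whose un-rectifying matrix is not constant. Choose a neuron in that layer whose diagonal entry is not constant.

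The preceding matrices are constant on the segment and equal their values at $\mathbf u+t_j\mathbf v$. Substituting these matrices turns the pre-activation of the chosen neuron into an affine function $H_j:\mathbb R^w\to\mathbb R$. The function $t\mapsto H_j(\mathbf u+t\mathbf v)$ takes both a positive and a non-positive value on $J_{j,b_j}$. Therefore,
$$t\mapsto H_j(\mathbf u+t\mathbf v)\ \text{ is non-constant, and its only zero lies in }J_{j,b_j}. \tag{8}$$

The list $(H_1,\dots,H_k)$ is determined by the record and the $k$ chosen neurons. Over all resolvable tuples, the number of such lists is at most
$$(22m)^{6wd}\,m^{4w}. \tag{9}$$

*Step 3: tuples that share a list.* Fix $(H_1,\dots,H_k)$. Consider the $k(K+1)$ affine functions
$$(\mathbf u,\mathbf v)\mapsto H_j(\mathbf u+\tau\mathbf v)$$
on $\mathbb R^{2w}$, where $j\le k$ and $\tau$ runs over the endpoints of $J_{j,0},\dots,J_{j,K-1}$.

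If (8) holds, then $J_{j,b_j}$ is the only one of these $K$ intervals at whose two endpoints the signs differ. The positivity indicators of the affine functions thus determine $(b_1,\dots,b_k)$. By Lemma 3, with $k=4w$ and $K\ge4$, the number of resolvable tuples that share this list is at most
$$2\big(4e(K+1)\big)^{2w}\le(22K)^{2w}. \tag{10}$$

*Step 4: conclusion.* Multiply (9) by (10) and divide by the total number $K^{4w}$ of tuples. The fraction of resolvable tuples is at most
$$\frac{(22m)^{6wd}\,m^{4w}\,(22K)^{2w}}{K^{4w}}\le\left(\frac{(22m)^{10d}}{K^2}\right)^{w}\le K^{-w}\le\frac1K .\qquad∎$$
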